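# Sparse Path-following Quantization for Neural Networks with Optimal Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Zhou and Saab added soft and hard thresholding to the greedy path-following quantizer GPFQ so that many quantized weights would vanish. They bounded the error, but the sparsity has only been measured experimentally. We determine the tradeoff between the two. For a neuron $w\in\mathbb R^N$ and $m$ Gaussian samples, in the sparse regime, hard thresholding at level $\|w\|_2/\sqrt k$ produces asymptotically $k$ nonzero weights and relative square error $m/(2k\log(N/k))$. A ternary alphabet suffices. Soft thresholding has the same error with $\log(N/k)$ times as many nonzero weights. When the error is measured along the whole path of partial sums, no online rule improves on hard thresholding. The best $k$-sparse real vector, chosen with full knowledge of the data, gains exactly a factor of two. We give a ternary look-ahead version of GPFQ that attains this optimum in linear time.

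## 1. Introduction

Quantization and pruning reduce the cost of a trained neural network. Given a neuron $w\in\mathbb R^N$ and data $X\in\mathbb R^{m\times N}$, one seeks a vector $q$ with few distinct values, many zeros, and $Xq\approx Xw$. Greedy path-following quantization (GPFQ) [10] chooses $q_1,q_2,\dots$ in turn, keeping the partial sums of $Xq$ near those of $Xw$.

Zhang, Zhou and Saab [15] inserted a soft or hard threshold $\lambda$ into this iteration. In their experiments the hard threshold gave both more zeros and better accuracy. Their error bounds for the two rules agree up to a constant, and neither bound involves the number of zeros. We therefore ask: *how sparse is sparse GPFQ, and could another method follow the same path with fewer nonzero weights?*

Counting the weights larger than $\lambda$ does not answer this question. A discarded weight enters the error vector and can trigger a nonzero output later. In the regime studied here, every weight lies far below the threshold, and yet the relative error tends to zero.

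### 1.1. Related Work

For Gaussian data and a step size of order at most $\lambda$, the analysis in [15, Section 4] gives $\|Xw-Xq\|_2^2\lesssim m^2\lambda^2\log N$ for both rules. Stochastic path following was analyzed in [14], using ideas from [1], and extended to pruning in [13]. The pruning guarantee in [13] is again an error bound. These stochastic rules satisfy $\mathbb Eq=w$ in a single layer, so outputs of size $O(\lambda)$ need at least order $\|w\|_1/\lambda$ nonzero entries on average. For weights of equal magnitude and our threshold, this is $\sqrt{Nk}$, whereas we obtain $k$. Sharp limits for online balancing of Gaussian inputs appear in [4, 7]. There every coefficient is a sign, so sparsity does not arise.

Several ideas used below come from coding and control. Sparse regression codes [12] select Gaussian columns that are unusually correlated with a residual. Their target is a single vector independent of the dictionary, while ours is a path built from the dictionary itself. Threshold policies for tracking a Wiener process are studied in [2, 5], where a correction may reset the error. Here a correction must be parallel to the current column. Steering by a discounted sum of future inputs is familiar from preview control [11].

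### 1.2. Contribution

Put $L=\log(N/k)$. The table lists our asymptotic results in the Gaussian setting of Section 2.1. The path error is the largest relative square error over all partial sums.

| Method | Nonzero weights | Path error |
|---|---|---|
| Soft thresholding | $kL$ | $m/(2kL)$ |
| Hard thresholding | $k$ | $m/(2kL)$ |
| Best online rule | $k$ | $m/(2kL)$ |
| Look-ahead GPFQ | $k$ | $m/(4kL)$ |
| Best real vector | $k$ | $m/(4kL)$ |

**1.** We determine the sparsity and error of both algorithms of [15] (Theorems 3.2 and 3.4). The error is smaller than their bound by a factor of order $L\log N$. The comparison gives a theoretical reason to prefer hard thresholding. A nonasymptotic sparsity bound holds for much more general data (Proposition 3.1).

**2.** We prove that hard thresholding is asymptotically optimal among all online rules, including randomized rules with real outputs (Theorem 3.3).

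**3.** We find the optimum over all $k$-sparse real vectors and attain it with ternary weights in $O(mN)$ operations (Theorems 4.1 and 4.2). Thus exhaustive search over supports and coefficients has no asymptotic advantage over two passes through the data.

The sharp results concern one layer, Gaussian data and $k=o(N)$, and we report no experiments. The upper bounds apply in particular to $\|Xw-Xq\|_2$. The optimality statements concern the whole path, which is what GPFQ is designed to follow. They do not hold for the endpoint alone, since $m$ real coefficients suffice to solve $Xq=Xw$.

## 2. Preliminaries

### 2.1. Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|q\|_0$ for the number of nonzero entries of $q$, and $X_t$ for the $t$-th column of $X$. The letter $C$ denotes absolute constants. For $q\in\mathbb R^N$, set
$$
u_t=\sum_{j\le t}(w_j-q_j)X_j,\qquad U=\max_{t\le N}\|u_t\|^2,\qquad \mathcal E(q)=\frac{U}{m\|w\|^2}.
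$$
We call $\mathcal E(q)$ the *path error*. A rule is *online* if $q_t$ depends only on $w$, on $X_1,\dots,X_t$, and on an independent random seed. The corresponding filtration is $\mathcal F_t$.

In the **Gaussian setting**, $X$ has independent $\mathcal N(0,1)$ entries and $w\ne0$ is deterministic. The quantities $m$, $w$ and $k\ge1$ depend on $N\to\infty$, and
$$
L:=\log(N/k)\to\infty,\qquad \log N=o(m),\qquad m=o(kL),\qquad N\|w\|_\infty^2\le e^{o(L)}\|w\|^2. \tag{1}
$$
The third condition says that the errors in the table tend to zero, and it allows $k\ll m$. The last condition includes the generic neurons of [15]. Multiplying $k$ by a constant preserves (1).

An event holds *whp* if its probability tends to one. We write $Y\simeq c$ if $Y/c\to1$ in probability. For example, $\|Xw\|^2\simeq m\|w\|^2$. In proofs, $\varepsilon\in(0,1/20)$ is fixed and $N$ is sufficiently large.

All our algorithms commute with scaling. In proofs for the Gaussian setting we therefore **normalize $\|w\|^2=k$** and write $\omega=\|w\|_\infty$ and $D=m^2/L$. Then
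$$
\mathcal E(q)=\frac UD\cdot\frac m{kL},\qquad \omega^2\le e^{-L+o(L)},\qquad m=o(D),\qquad D=o(mk). \tag{2}
$$
Choose $\eta=C\sqrt{(\log N)/m}=o(1)$ so that $\mathrm P(|\|X_t\|^2/m-1|>\eta)\le N^{-3}$. Let $A_t$ be the event that $|\|X_j\|^2/m-1|\le\eta$ for all $j\le t$. Then $A_N$ holds whp.

### 2.2. Sparse GPFQ

Fix a threshold $\lambda>0$, a step size $\delta>0$, and $K\in\{0,1,\dots,\infty\}$. The algorithms of [15] compute
$$
v_t=w_t+\frac{\langle X_t,u_{t-1}\rangle}{\|X_t\|^2}
$$
and apply one of two rules.

- **Hard rule.** Set $q_t=0$ if $|v_t|\le\lambda$. Otherwise round $v_t$ to the nearest point of $\{\pm(\lambda+j\delta):0\le j\le K\}$. For $K=0$ the alphabet is $\{0,\pm\lambda\}$.
- **Soft rule.** Round $\operatorname{sign}(v_t)(|v_t|-\lambda)_+$ to the nearest point of $\{j\delta:|j|\le K\}$.

For any $q$, expanding a square gives
$$
\|u_t\|^2-\|u_{t-1}\|^2=a_t-d_t, \tag{3}
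$$
where
$$
a_t=2w_t\langle X_t,u_{t-1}\rangle+w_t^2\|X_t\|^2,\qquad d_t=\|X_t\|^2\big(v_t^2-(v_t-q_t)^2\big).
$$
Here $a_t$ is the energy added by the weight, and $d_t$ is the energy removed by the output. We always have $d_t\le\|X_t\|^2v_t^2\,\mathbf 1_{\{q_t\ne0\}}$. Moreover,
$$
d_t\ge\lambda^2\|X_t\|^2\mathbf 1_{\{q_t\ne0\}}\quad\text{(hard)},\qquad d_t\ge2\lambda|q_t|\,\|X_t\|^2\quad\text{(soft)}. \tag{4}
$$
The first bound follows from $|v_t-q_t|\le|v_t|-\lambda$ when $|v_t|>\lambda$. The second holds because $q_t$ is at least as close to the soft-thresholded value as $0$ is.

## 3. New Theoretical Results for Sparse GPFQ

### 3.1. General Input Data

By (4), each nonzero output of the hard rule removes a definite amount of energy. The number of such outputs is therefore governed by the Euclidean norm of $w$.

**Proposition 3.1 (Sparsity bound).** *Suppose that the pairs $(w_t,X_t)$ are independent, that $\|X_t\|=r>0$ and $\mathbb E(w_tX_t)=0$ for every $t$, and that $0<\mathbb E\|w\|^2<\infty$. The hard rule with $\lambda^2=\mathbb E\|w\|^2/k$ satisfies*
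$$\mathbb E\|q\|_0\le k.$$
*If also $K=\infty$, $\delta\le2\lambda$, and $\mathbb E\langle X_t,e\rangle^2\ge s^2r^2>0$ for all $t$ and all unit vectors $e$, then*
$$
\mathbb E\|Xw-Xq\|^2\le\frac{1}{s^2k}\,\mathbb E\|Xw\|^2 .
$$

*Proof.* Since $d_t\ge0$, we have $\|u_t\|\le\|u_{t-1}+w_tX_t\|$, so $u_t$ is square integrable. Independence gives $\mathbb Ea_t=r^2\mathbb Ew_t^2$. Summing (3) and using (4) yields $\lambda^2r^2\mathbb E\|q\|_0\le r^2\mathbb E\|w\|^2$.

Under the additional assumptions, $|v_t-q_t|\le\lambda$. The identity
$$\|u_t\|^2=\|u_{t-1}\|^2-r^{-2}\langle X_t,u_{t-1}\rangle^2+r^2(v_t-q_t)^2$$
then gives $\mathbb E\|u_t\|^2\le(1-s^2)\mathbb E\|u_{t-1}\|^2+r^2\lambda^2$. Hence $\mathbb E\|u_N\|^2\le r^2\lambda^2/s^2$. Finally, $\mathbb E\|Xw\|^2=r^2\mathbb E\|w\|^2$. ∎

For symmetric Bernoulli data this gives relative square error $m/k$ for every neuron, whatever its width. The sparsity bound also covers any fixed matrix with columns of equal norm, provided the weights are independent and centered.

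### 3.2. Gaussian Input Data

To identify the error at the endpoint, we need the weights not to die out near the end:
$$
\sum_{t>j}w_t^2\ge e^{-o(L)}\,\frac{N-j}{N}\,\|w\|^2\qquad\text{uniformly for }0\le j\le N-N/k. \tag{5}
$$
This holds, for instance, when all the weights have comparable magnitudes.

**Theorem 3.2 (Hard thresholding).** *In the Gaussian setting, the hard rule with $\lambda=\|w\|/\sqrt k$ and arbitrary $\delta$ and $K$ satisfies*
$$
\|q\|_0\simeq k,\qquad \mathcal E(q)\simeq\frac m{2kL}.
$$
*If (5) holds, then also $\|Xw-Xq\|^2/\|Xw\|^2\simeq m/(2kL)$.*

**Theorem 3.3 (Online optimality).** *In the Gaussian setting, for every online rule and every fixed $c<1/2$,*
$$
\mathrm P\Big(\|q\|_0\le k\ \text{ and }\ \mathcal E(q)\le \frac{cm}{kL}\Big)\to0 .
$$

Both proofs use the variables
$$
g_t=\Big\langle X_t,\frac{u_{t-1}}{\|u_{t-1}\|}\Big\rangle,\qquad \chi_t=g_t^2\,\mathbf 1_{\{g_t^2\ge2(1+\varepsilon)L\}},
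$$
with a fixed unit vector substituted when $u_{t-1}=0$. For any online rule, the $g_t$ are independent standard Gaussians.

*Proof of Theorem 3.3.* Suppose that $A_N$ holds, $U\le D$ and $\|q\|_0\le k$. On the support of $q$,
$$
d_t\le\Big(\omega\|X_t\|+\frac{\sqrt U|g_t|}{\|X_t\|}\Big)^2\le(1+\varepsilon)\frac Um\big(2(1+\varepsilon)L+\chi_t\big)+\frac C\varepsilon m\omega^2,
$$
and $d_t=0$ elsewhere. By Lemma A.2, outside an event of vanishing probability we have $\sum d_t=(1+o(1))mk$ and $\sum\chi_t=o(k)$. Summing gives
$$(1-o(1))mk\le\big(2(1+\varepsilon)^2+o(1)\big)\frac{UkL}{m}.$$
For small $\varepsilon$ this forces $U>cD$. ∎

*Proof of Theorem 3.2.* Our normalization gives $\lambda=1$. Steps 1 and 2 use only three properties of the rule:
$$
d_t\ge0;\qquad q_t=0\ \text{ if }|v_t|\le1;\qquad d_t\ge\varepsilon\|X_t\|^2\ \text{ if }|v_t|\ge1+\varepsilon. \tag{6}
$$

*Step 1: upper bound on $U$.* We apply Lemma A.1 with
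$$F_t=\|u_t\|^2,\qquad b=(1+\varepsilon)^4D/2,\qquad \Delta=\varepsilon D,\qquad \theta=L/m.$$
Note that $b+2\Delta\le D$. If $F_{t-1}\le D$, then on $A_t$ we have $F_t-F_{t-1}\le a_t=o(D)$.

Condition on $\mathcal F_{t-1}$, and suppose that $A_{t-1}$ holds and $b<F_{t-1}\le D$. A Gaussian integral gives
$$
\mathbb Ee^{\theta a_t}=(1-2\theta w_t^2)^{-m/2}\exp\Big(\frac{2\theta^2w_t^2F_{t-1}}{1-2\theta w_t^2}\Big)\le1+CL\omega^2 .
$$
Let $R$ be the event that $A_t$ holds, $w_tg_t\ge0$, and $|g_t|\ge\sqrt{2L}/(1+\varepsilon/2)$. Then
$$\mathrm P(R)\ge e^{-L/(1+\varepsilon/2)^2-o(L)}-N^{-3}\ge e^{-L/(1+\varepsilon)}.$$
On $R$ we have $a_t\ge0$ and
$$
|v_t|\ge\frac{(1+\varepsilon)^2}{(1+\varepsilon/2)(1+\eta)}-\omega\ge1+\varepsilon,
$$
so $\theta d_t\ge\varepsilon L/2\ge1$. By (2),
$$
\mathbb Ee^{\theta(a_t-d_t)}\le1+CL\omega^2-\tfrac12e^{-L/(1+\varepsilon)}\le1 .
$$
Since $Ne^{-\theta\Delta}=Ne^{-\varepsilon m}\to0$, the lemma gives $U\le(1/2+O(\varepsilon))D$ whp.

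*Step 2: lower bound on $U$.* Call $t$ *low* if $\|u_{t-1}\|^2\le(1-2\varepsilon)D/2$. Suppose that $A_N$ holds, $t$ is low and $q_t\ne0$. Then $|v_t|>1$, so $\|u_{t-1}\||g_t|\ge(1-o(1))m$ and $g_t^2\ge2(1+\varepsilon)L$. Also $|v_t|\le(1+o(1))|v_t-w_t|$. Therefore
$$
\mathbf 1_{\{q_t\ne0\}}\le\chi_t\quad\text{and}\quad d_t\le\frac mL\chi_t\qquad\text{for every low }t. \tag{7}
$$
By Lemma A.2, whp the low indices remove energy $o(mk)$, while the total removed is $(1+o(1))mk$. So some index is not low. Since $\varepsilon$ is arbitrary, $U\simeq D/2$.

*Step 3: sparsity.* Lemma A.2 and (4) give $\|q\|_0\le(1+o(1))k$ whp. Theorem 3.3, applied with $(1-\varepsilon)k$ in place of $k$, shows that $U\simeq D/2$ forces $\|q\|_0>(1-\varepsilon)k$ whp.

The endpoint statement is proved in Appendix B.1. ∎

Most nonzero outputs occur when $|v_t|$ barely exceeds the threshold. The hard rule still removes energy about $m\lambda^2$ at such a step, while the soft rule removes only about $m\lambda^2/L$.

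**Theorem 3.4 (Soft thresholding).** *In the Gaussian setting, the soft rule with $\lambda=\|w\|/\sqrt k$, $\delta=o(\lambda/L)$ and $K\delta\ge\lambda$ satisfies*
$$
\|q\|_0\simeq kL,\qquad \mathcal E(q)\simeq\frac m{2kL}.
$$
*If (5) holds, then also $\|Xw-Xq\|^2/\|Xw\|^2\simeq m/(2kL)$.*

The proof is in Appendix B.2. At the common sparsity $n=kL$, the soft rule thus has error $m/(2n)$ and the hard rule has error $m/(2n\log(N/n))$.

## 4. Look-ahead GPFQ and Error Analysis

In post-training quantization all the columns are available in advance. Algorithm 1 uses them by replacing the next increment $w_tX_t$ with a discounted sum $f_{t-1}$ of all the remaining increments.

> **Algorithm 1: Look-ahead GPFQ**
>
> **Input:** data $X$, neuron $w$, target sparsity $k$.
>
> Set $\lambda=\|w\|/\sqrt{2k}$, $\ \nu=m\|w\|^2/(4kL)$, $\ \gamma_t=(1-w_t^2/\nu)^{1/2}$, and $u_0=0$.
>
> **Phase I (backward pass).** Draw $f_N\sim\mathcal N(0,\nu I_m)$ independently of $X$. For $t=N,\dots,1$, set $f_{t-1}=w_tX_t+\gamma_tf_t$.
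>
> **Phase II (forward pass).** For $t=1,\dots,N$:
> 1. Set $y_{t-1}=u_{t-1}+f_{t-1}$.
> 2. If $\|y_{t-1}\|^2\ge m\nu$ and $|\langle X_t,y_{t-1}\rangle|>\lambda m$, set $q_t=\lambda\operatorname{sign}\langle X_t,y_{t-1}\rangle$. Otherwise set $q_t=0$.
> 3. Set $u_t=u_{t-1}+(w_t-q_t)X_t$.
>
> **Output:** $q\in\{0,\pm\lambda\}^N$.

Under (1), the $\gamma_t$ are well defined for large $N$. Each pass costs $O(mN)$ operations.

**Theorem 4.1 (Look-ahead GPFQ).** *In the Gaussian setting, Algorithm 1 satisfies $\|q\|_0\simeq k$ and $\mathcal E(q)\simeq m/(4kL)$.*

**Theorem 4.2 (Optimal sparse path following).** *In the Gaussian setting,*
$$
\min\big\{\mathcal E(q):q\in\mathbb R^N,\ \|q\|_0\le k\big\}\simeq\frac m{4kL}.
$$

We prove the lower bound of Theorem 4.2 here, and the two upper bounds of Theorem 4.1 in Appendix C. Applying these with $(1\pm\varepsilon)k$ in place of $k$ gives all the remaining inequalities.

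Both arguments describe Phase I forward in time. Let $\nu$ be any number of order $m/L$, and put
$$H=\sqrt{m\nu},\qquad \kappa_t=1-\gamma_t=(1+o(1))\frac{w_t^2}{2\nu},\qquad Z_t=\gamma_tX_t-\frac{w_t}{\nu}f_t.$$
The map $(f_t/\sqrt\nu,X_t)\mapsto(f_{t-1}/\sqrt\nu,Z_t)$ is a rotation. Hence every $f_t$ has law $\mathcal N(0,\nu I_m)$, and $f_0/\sqrt\nu,Z_1,\dots,Z_N$ are independent standard Gaussian vectors. Inverting the rotation gives
$$
X_t=\mu_t+\gamma_tZ_t,\qquad \mu_t:=\frac{w_t}\nu f_{t-1},\qquad f_t=\gamma_tf_{t-1}-w_tZ_t. \tag{8}
$$
So $X_t$ and $f_t$ are adapted to $\mathcal G_t=\sigma(f_0,Z_1,\dots,Z_t)$. Given $\mathcal G_{t-1}$, the column $X_t$ has law $\mathcal N(\mu_t,\gamma_t^2I_m)$. For any $q$, the vector $y_t=u_t+f_t$ satisfies
$$
y_t=y_{t-1}-q_tX_t+\kappa_tf_t. \tag{9}
$$
Let $A_t'\in\mathcal G_t$ be the event that $A_t$ holds and $|\|f_j\|^2/H^2-1|\le\eta$ for $0\le j\le t$. Then $A_N'$ holds whp. On $A_{t-1}'$ we have $\|\mu_t\|^2=O(L\omega^2)=o(1)$.

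*Proof of the lower bound in Theorem 4.2.* We will show that if $u_t$ stays shorter than $f_t$, then the last term of (9) pushes $y_t$ away from the origin. A weighted count of all candidates then shows that $k$ corrections cannot offset this push.

Run Phase I with $\nu=(1-2\varepsilon)m/(4L)$, so that $H^2=(1-2\varepsilon)D/4$. It suffices to prove that whp no $k$-sparse $q$ has $\max_t\|u_t\|\le(1-3\varepsilon)H$.

*Step 1: reduction to a grid.* Put $\zeta=\varepsilon H/(2m)$. On $A_N$, Lemma A.3 with $r^2=2m$ moves any $q$ into $(\zeta\mathbb Z)^N$ without enlarging its support. It changes each $u_t$ by at most $2\zeta m=\varepsilon H$.

Call a prefix $(q_1,\dots,q_t)\in(\zeta\mathbb Z)^t$ *admissible* if $A_t'$ holds and $\|u_j\|\le(1-2\varepsilon)H$ for all $j\le t$. We must exclude admissible $k$-sparse sequences of length $N$. Every admissible prefix satisfies
$$
\varepsilon H\le\|y_t\|\le2H. \tag{10}
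$$

*Step 2: expansion.* We have $2\langle y_t,f_t\rangle=\|y_t\|^2+\|f_t\|^2-\|u_t\|^2$. For an admissible prefix, $\gamma_t\|f_t\|^2\ge\|u_t\|^2$, so (9) gives
$$
\|y_{t-1}-q_tX_t\|^2=\|y_t-\kappa_tf_t\|^2=\gamma_t\|y_t\|^2-\kappa_t\big(\gamma_t\|f_t\|^2-\|u_t\|^2\big)\le\gamma_t\|y_t\|^2. \tag{11}
$$

*Step 3: a weighted count.* Let $p=(1-\varepsilon)m$, and let $B=B(\varepsilon)\ge1$ be the constant of Lemma A.4. Define
$$
\Phi_t=\sum_{(q_1,\dots,q_t)\text{ admissible}}\big(Be^{L}\big)^{-\|(q_1,\dots,q_t)\|_0}\,\|y_t\|^{-p}.
$$
Every admissible prefix of length $t$ extends one of length $t-1$. By (11), it satisfies $\|y_t\|^{-p}\le\gamma_t^{p/2}\|y_{t-1}-q_tX_t\|^{-p}$. We treat $q_t=0$ directly and sum the other extensions by Lemma A.4, which applies because of (8) and (10). This gives
$$
\mathbb E(\Phi_t\mid\mathcal G_{t-1})\le\gamma_t^{p/2}(1+e^{-L})\,\Phi_{t-1}.
$$
Now $\Phi_0\le(\varepsilon H)^{-p}$ and $(1+e^{-L})^N\le e^k$. Also
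$$
\prod_t\gamma_t^{p/2}\le\exp\Big(-\frac{pk}{4\nu}\Big)=\exp\Big(-\frac{1-\varepsilon}{1-2\varepsilon}\,kL\Big)\le e^{-(1+\varepsilon)kL}.
$$
An admissible $k$-sparse sequence of length $N$ would force $\Phi_N\ge(Be^L)^{-k}(2H)^{-p}$. By Markov's inequality, one exists with probability at most
$$
e^{-\varepsilon kL}(eB)^k(2/\varepsilon)^m .
$$
This tends to zero because $L\to\infty$ and $m=o(kL)$. ∎

*Remark 4.3.* A support of size $k$ carries about $kL$ nats, or $R=kL/(mN)$ nats per coordinate and step. For a Gaussian random walk with unit step variance, the optimal distortion at a small rate $R$ is asymptotically $1/(2R)$ for causal coding [8, 9] and $2/(\pi^2R)$ for unrestricted coding [3]. The first constant matches Theorem 3.2. The second is strictly smaller than $1/4$, so this rate–distortion comparison does not predict Theorem 4.2.

## Appendix A. Useful Lemmata

The first lemma is a standard drift argument in the manner of [6].

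**Lemma A.1.** *Let $F_0,\dots,F_N$ be adapted to a filtration $(\mathcal H_t)$, let $S_t\in\mathcal H_t$ be decreasing events, and let $\theta,\Delta>0$. Suppose that*

- *$F_0\le b$ on $S_0$;*
- *$F_t\le b+\Delta$ on $S_t\cap\{F_{t-1}\le b\}$;*
- *$\mathbb E(e^{\theta(F_t-F_{t-1})}\mathbf 1_{S_t}\mid\mathcal H_{t-1})\le1$ on $S_{t-1}\cap\{b<F_{t-1}\le b+2\Delta\}$.*

*Then $\mathrm P(S_N\cap\{\max_tF_t>b+2\Delta\})\le Ne^{-\theta\Delta}$.*

*Proof.* For $1\le j\le N$, consider $e^{\theta(F_t-F_j)}\mathbf 1_{S_t}$ for $t\ge j$, stopped as soon as $F_t\notin(b,b+2\Delta]$. This is a nonnegative supermartingale whose initial value is at most $1$.

On the event in question, let $j-1$ be the last time at which $F\le b$ before $F$ first exceeds $b+2\Delta$. Then $b<F_j\le b+\Delta$, so the $j$-th supermartingale ends above $e^{\theta\Delta}$. Apply Markov's inequality and a union bound over $j$. ∎

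**Lemma A.2.** *In the Gaussian setting, every online rule has the following properties whp.*

1. *If $U\le D$, then $\sum_td_t=(1+o(1))mk$.*
2. *$\sum_{t>j}\chi_t\le(N-j)e^{-(1+\varepsilon/4)L}$ for all $0\le j\le N$. In particular, $\sum_t\chi_t=o(k)$.*

*Proof.* (1) The martingale differences
$$\xi_t=2w_t\|u_{t-1}\|g_t\mathbf 1_{\{\|u_{t-1}\|^2\le D\}}$$
have total variance at most $4kD=o(m^2k^2)$. On $A_N\cap\{U\le D\}$, equation (3) gives $\sum d_t=(1+O(\eta))mk+\sum\xi_t+O(D)$. Now use (2) and Chebyshev's inequality.

(2) The $\chi_t$ are i.i.d. and nonnegative, with mean at most $C\sqrt L\,e^{-(1+\varepsilon)L}\le e^{-(1+\varepsilon/2)L}$. The averages of the last $n$ terms form a reverse martingale in $n$. Doob's maximal inequality bounds the failure probability by $e^{-\varepsilon L/4}$. ∎

The next lemma is the stochastic path-following argument of [14], which builds on [1]. We include a short proof.

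**Lemma A.3.** *Let $X_1,\dots,X_N\in\mathbb R^m$ have norms in $(0,r]$. For every $q\in\mathbb R^N$ and $\zeta>0$ there is $q'\in(\zeta\mathbb Z)^N$, supported within the support of $q$, such that*
$$
\max_t\Big\|\sum_{j\le t}(q_j-q_j')X_j\Big\|^2\le\zeta^2r^2(m+\log N).
$$

*Proof.* Let $e_t$ denote the sum in the statement. If $q_t=0$, set $q_t'=0$. Otherwise let $q_t'$ be an unbiased random rounding of $v=q_t+\langle X_t,e_{t-1}\rangle/\|X_t\|^2$ to its two neighbors in $\zeta\mathbb Z$. Then $e_t=P_te_{t-1}+(v-q_t')X_t$, where $P_t$ projects onto $X_t^\perp$. Hoeffding's lemma and induction give, for all $x\in\mathbb R^m$,
$$
\mathbb Ee^{\langle x,e_t\rangle}\le e^{\zeta^2\langle x,X_t\rangle^2/8}\,\mathbb Ee^{\langle P_tx,e_{t-1}\rangle}\le e^{\zeta^2r^2\|x\|^2/8}.
$$
Averaging over $x\sim\mathcal N(0,2(\zeta r)^{-2}I_m)$ yields $\mathbb E\exp(\|e_t\|^2/(\zeta r)^2)\le2^{m/2}$. Hence some outcome has $\sum_t\exp(\|e_t\|^2/(\zeta r)^2)\le N2^{m/2}$. ∎

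**Lemma A.4.** *For $\varepsilon\in(0,1/4)$ there is $B\ge1$ such that the following holds for all large $m$. Let $p=(1-\varepsilon)m$, let $G\sim\mathcal N(\mu,\gamma^2I_m)$ with $\gamma>0$ and $\|\mu\|\le\gamma$, and let $0<\|y\|\le4\zeta m/\varepsilon$. Then*
$$
\mathbb E\Big(\mathbf 1_{\{\|G\|^2\ge m/2\}}\sum_{c\in\zeta\mathbb Z}\|y-cG\|^{-p}\Big)\le B\|y\|^{-p}.
$$

*Proof.* Let $\phi$ be the angle between $y$ and $G$, and put $c_0=\langle y,G\rangle/\|G\|^2$. Then
$$
\|y-cG\|^2=\|y\|^2\sin^2\phi+(c-c_0)^2\|G\|^2\ge\|y\|^2\sin^2\phi\,\Big(1+\frac{(c-c_0)^2\|G\|^2}{\|y\|^2}\Big).
$$
The sum of a nonnegative unimodal function over $\zeta\mathbb Z$ is at most its maximum plus $\zeta^{-1}$ times its integral. Also $\int(1+x^2)^{-p/2}dx\le C/\sqrt m$. So when $\|G\|^2\ge m/2$, the sum in the statement is at most $(C/\varepsilon)\|y\|^{-p}\sin^{-p}\phi$.

It remains to bound $\mathbb E\sin^{-p}\phi$. If $\mu=0$, then $\sin^2\phi$ has the $\mathrm{Beta}(\frac{m-1}2,\frac12)$ law. With $p'=(1+\varepsilon)p=(1-\varepsilon^2)m$, we get
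$$
\mathbb E\sin^{-p'}\phi=\frac{\Gamma(\frac{m-1-p'}2)\,\Gamma(\frac m2)}{\Gamma(\frac{m-p'}2)\,\Gamma(\frac{m-1}2)}\longrightarrow\frac1\varepsilon .
$$
In general, the density of $\mathcal N(\mu,\gamma^2I_m)$ relative to $\mathcal N(0,\gamma^2I_m)$ has $L^{1+1/\varepsilon}$ norm $\exp(\|\mu\|^2/(2\varepsilon\gamma^2))\le e^{1/(2\varepsilon)}$. Hölder's inequality completes the proof. ∎

## Appendix B. Theoretical Analysis for Sparse GPFQ

### B.1. The Error at the Endpoint

Assume (5) and (6). We show that $\|u_N\|^2\ge(1/2-\varepsilon-o(1))D$ whp. Together with $U\simeq D/2$, this proves the endpoint statements.

Work on the event that $A_N$ holds, $U\le D$ and $\max_tg_t^2\le3\log N$. There every $j$ satisfies
$$d_j\le2\omega^2\|X_j\|^2+2Dg_j^2/\|X_j\|^2=o(D).$$
Take $\xi_t$ as in Lemma A.2 and $\vartheta=m/(8D)$. For each $j$,
$$\mathbb E\exp\Big(-\vartheta\sum_{t\ge j}\xi_t-2\vartheta^2D\sum_{t\ge j}w_t^2\Big)\le1.$$
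Markov's inequality at level $N^2$ and a union bound show that whp
$$
\sum_{t\ge j}a_t\ge\frac m2\sum_{t\ge j}w_t^2-\frac{16D\log N}m\qquad\text{for all }j.
$$
Let $j$ be the last index that is not low. It exists whp by Step 2 of the proof of Theorem 3.2. Combining (3), (7) and Lemma A.2 gives
$$
\|u_N\|^2\ge\Big(\frac12-\varepsilon-o(1)\Big)D+\frac m2\sum_{t>j}w_t^2-m(N-j)e^{-(1+\varepsilon/4)L}.
$$
If $N-j\ge e^L$, then (5) gives $\sum_{t>j}w_t^2\ge(N-j)e^{-L-o(L)}$, so the second term dominates the third. Otherwise the third term has size at most $m=o(D)$. ∎

### B.2. Proof of Theorem 3.4

Again $\lambda=1$. If $|v_t|\ge1+\varepsilon$, then $|q_t|\ge\varepsilon/2$, so (4) implies (6). The error statements therefore follow from Steps 1 and 2 of the proof of Theorem 3.2 and from Appendix B.1.

To count the nonzero outputs, write $\|u_{t-1}\|^2=\beta D/2$. Call $t$ *regular* if $|\beta-1|\le2\varepsilon$ and $|\|X_t\|^2/m-1|\le\eta$. Whp every index is low or regular. By (7) and Lemma A.2, the low indices contribute $o(k)$ nonzero outputs and remove energy $o(mk)$.

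Condition on $\mathcal F_{t-1}$ and $\|X_t\|$, with $t$ regular. The direction of $X_t$ is uniform, so $z=v_t-w_t$ has density proportional to $e^{\ell(z)}$ on $(-\rho,\rho)$, where
$$
\ell(z)=\frac{m-3}2\log\Big(1-\frac{z^2}{\rho^2}\Big),\qquad \rho^2=\frac{\|u_{t-1}\|^2}{\|X_t\|^2}=(1+o(1))\frac{\beta m}{2L}\to\infty .
$$
Apart from ties, $q_t\ne0$ exactly when $x:=|v_t|-1-\delta/2$ is positive. Both corresponding tails of $z$ begin at $|z|=1+o(1)$. The function $\ell$ is even and concave, with $\ell'(z)=-(1+o(1))2L/\beta$ for $z=1+o(1)$.

On either tail, therefore, $2Lx/\beta$ has an unnormalized density that converges to $e^{-s}$ and is bounded by $e^{-s/2}$, for $s\ge0$. By dominated convergence, its moments given $q_t\ne0$ tend to those of a standard exponential variable. The convergence is uniform over regular values.

When $0<x\le1/2$, the quantizer does not saturate and $|v_t-q_t|=1+O(\delta)$. When $x>1/2$, we have $0\le d_t/\|X_t\|^2\le v_t^2=O(x^2)$. In both cases,
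$$d_t/\|X_t\|^2=2x+O(x^2+\delta).$$
Since $\delta L\to0$, the conditional mean of $d_t$ given $q_t\ne0$ is $\bar d_t=(\beta+o(1))m/L$, and its conditional second moment is $O(m^2/L^2)$.

Let $I_t$ indicate that $t$ is regular and $q_t\ne0$. The martingale $M=\sum_tI_t(d_t-\bar d_t)$ satisfies
$$
\mathbb EM^2\le C\frac{m^2}{L^2}\,\mathbb E\sum_tI_t\le C\frac mL\,\mathbb E\sum_td_t\le C\frac mL\,\mathbb E\sum_ta_t=\frac{Cm^2k}L .
$$
Thus $M=o(mk)$ whp. Lemma A.2 now gives $(1+o(1))mk=(1+O(\varepsilon))(m/L)\sum_tI_t$. Hence $\|q\|_0=(1+O(\varepsilon))kL$ whp. ∎

## Appendix C. Theoretical Analysis for Look-ahead GPFQ

We prove the upper bounds in Theorem 4.1. Here $\lambda^2=1/2$, $\nu=m/(4L)$ and $H^2=D/4$. Write $I_t=\mathbf 1_{\{q_t\ne0\}}$. Within step $t$, abbreviate $u_{t-1},y_{t-1},f_{t-1}$ to $u,y,f$. The algorithm ensures that
$$
q_t\langle X_t,y\rangle\ge\tfrac m2I_t. \tag{12}
$$
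Write $u=\psi y+u^\perp$ with $u^\perp\perp y$, taking $\psi=0$ if $y=0$. When $y\neq0$ and $\|u\|=O(H)$, we have on $A_{t-1}'$
$$
2\psi=1+\frac{\|u\|^2-\|f\|^2}{\|y\|^2},\qquad \langle\mu_t,u^\perp\rangle=O(\omega m)=o(m). \tag{13}
$$
Given $\mathcal G_{t-1}$, the output $q_t$ depends only on $\langle X_t,y\rangle$, which is independent of $\langle Z_t,u^\perp\rangle$.

### C.1. The Size of $y_t$

Suppose that $\|y\|\le2H$. On $A_t'$, equations (9) and (12) give
$$
\|y_t\|^2-\|y\|^2\le-\tfrac m3I_t+C\kappa_tH^2\le-\tfrac m3I_t+Cm\omega^2 .
$$
If also $\|y\|^2>(1+\varepsilon)H^2$, then $I_t=1$ whenever $\langle X_t,y\rangle^2/\|y\|^2>2L/(1+\varepsilon)$. By (8), this has conditional probability at least $e^{-L/(1+\varepsilon)-o(L)}$. With $\theta=L/m$, we obtain from (2)
$$
\mathbb E\big(e^{\theta(\|y_t\|^2-\|y\|^2)}\mathbf 1_{A_t'}\mid\mathcal G_{t-1}\big)\le e^{CL\omega^2}\Big(1-\tfrac12e^{-L/(1+\varepsilon)-o(L)}\Big)\le1 .
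$$
Since $y_0=f_0$, Lemma A.1 applies with $S_t=A_t'$, $b=(1+\varepsilon)H^2$ and $\Delta=\varepsilon H^2$. Its failure probability is $Ne^{-\varepsilon m/4}\to0$. As $\varepsilon$ is arbitrary, $\max_t\|y_t\|^2\le(1+o(1))H^2$ whp.

### C.2. The Size of $u_t$

Let $S_t$ be the event that $A_t'$ holds and $\|y_j\|^2\le(1+\varepsilon)H^2$ for all $j\le t$. By Appendix C.1, $S_N$ holds whp. We apply Lemma A.1 with
$$F_t=\|u_t\|^2,\qquad b=(1+3\varepsilon)H^2,\qquad \Delta=\varepsilon H^2,\qquad \theta=\varepsilon L/m.$$
On $S_t$, one step moves $u$ by $O(\sqrt m)=o(H)$, so only the drift condition needs proof.

Condition on $\mathcal G_{t-1}$, and suppose that $S_{t-1}$ holds and $b<\|u\|^2\le b+2\Delta$. Then $2\theta\|u\|^2\le4\theta H^2=\varepsilon m$. On $S_t$ we have $F_t-F_{t-1}\le J(q_t)$, where
$$
J(c)=2(w_t-c)\langle X_t,u\rangle+(1+\eta)(w_t-c)^2m .
$$

First consider $J(0)$. We have
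$$2\langle f,u\rangle=\|y\|^2-\|u\|^2-\|f\|^2\le-(1+2\varepsilon-\eta)H^2.$$
Together with (8), this gives
$$
\frac1\theta\log\mathbb Ee^{\theta J(0)}\le w_t^2\Big(\frac{2\langle f,u\rangle}\nu+(1+\eta)m+2\theta\|u\|^2\Big)\le w_t^2m(2\eta-\varepsilon)\le0 .
$$

Next condition also on $\langle X_t,y\rangle$, and suppose that $q_t\ne0$. Then $\langle X_t,u\rangle$ is Gaussian with mean $\psi\langle X_t,y\rangle+o(m)$ and variance $V\le\|u\|^2$. By (13), $\psi\ge1/2+\varepsilon$. Using (12), the conditional expectations satisfy
$$
\begin{aligned}
\frac1\theta\log\frac{\mathbb Ee^{\theta J(q_t)}}{\mathbb Ee^{\theta J(0)}}
&=-2\psi q_t\langle X_t,y\rangle+(q_t^2-2q_tw_t)\big((1+\eta)m+2\theta V\big)+o(m)\\
&\le-\Big(\frac12+\varepsilon\Big)m+\frac{1+\varepsilon}2m+o(m)<0 .
\end{aligned}
$$
Averaging over $\langle X_t,y\rangle$ gives $\mathbb E(e^{\theta J(q_t)}\mid\mathcal G_{t-1})\le1$. Since $\theta\Delta=\varepsilon^2m/4$, the lemma yields $U\le(1+5\varepsilon)D/4$ whp. This is the upper bound on the path error.

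### C.3. The Number of Nonzero Weights

Now let $S_t$ be the event that $A_t'$ holds and that both $\|y_j\|^2$ and $\|u_j\|^2$ are at most $(1+\varepsilon)H^2$ for all $j\le t$. We have shown that $S_N$ holds whp. We track the potential
$$\Psi_t=2\|y_t\|^2-\|u_t\|^2.$$
On $S_t$, both $f_t-f=\kappa_tf_t-w_tX_t$ and $q_tX_t$ have norm $o(H)$. Thus (8), (9) and (13) give, uniformly in $t$,
$$
\begin{aligned}
\|y_t\|^2-\|y\|^2&=\frac{w_t^2}\nu\langle y,f\rangle-2q_t\langle X_t,y\rangle+\frac m2I_t+o(m)(w_t^2+I_t),\\
\|u_t\|^2-\|u\|^2&=\frac{2w_t^2}\nu\langle u,f\rangle+mw_t^2-2\psi q_t\langle X_t,y\rangle+\frac m2I_t-\xi_t'+o(m)(w_t^2+I_t),
\end{aligned}
$$
where $\xi_t'=2\gamma_t\langle Z_t,q_tu^\perp-w_tu\rangle$.

When $I_t=1$, the algorithm requires $\|y\|\ge H$, so (13) gives $2\psi\le1+\varepsilon+\eta$. Also $\langle y-u,f\rangle=\|f\|^2=(1+o(1))m\nu$. Subtracting the second line from twice the first and using (12), we obtain
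$$
\Psi_t-\Psi_{t-1}\le(1+o(1))mw_t^2-(1-\varepsilon)mI_t+\xi_t'. \tag{14}
$$

Let $\tau$ be the time of the $\lceil2k\rceil$-th nonzero output, or $N$ if there is none. The variables $\xi_t'\mathbf 1_{S_{t-1}}\mathbf 1_{\{t\le\tau\}}$ are martingale differences, by the independence noted after (13). Their total variance is at most
$$
CH^2\,\mathbb E\sum_{t\le\tau}(w_t^2+I_t)\le CH^2k=o(m^2k^2).
$$
On $S_N$ we also have $|\Psi_t|=O(D)=o(mk)$. Summing (14) up to $\tau$ shows that whp
$$
(1-\varepsilon)\min\{\|q\|_0,\lceil2k\rceil\}\le(1+o(1))k .
$$
Since $\varepsilon$ is arbitrary, $\|q\|_0\le(1+o(1))k$ whp. This completes the proofs of Theorems 4.1 and 4.2. ∎
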